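# A NOISE LEVEL-FREE PARAMETER CHOICE RULE WITH SHARP EXPONENTS BEYOND THE MUCKENHOUPT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear ill-posed problems in Hilbert spaces for which neither the noise level $\delta$ nor the smoothness of the solution is known. The usual Muckenhoupt-type noise condition is replaced by conditions on the spectral tails of the noise. They are indexed by exponents $s>0$ and $0\le\sigma\le\min\{s,\frac12\}$, which are assumed known. These conditions cover all nonzero Muckenhoupt noise, noise for which the Hanke–Raus rule diverges, and certain noise in the range of the operator. For spectral filters of sufficient qualification, we construct a rule that converges for all solutions with smoothness index $\mu\ge\max\{0,s-\frac12\}$. Above this threshold its rate is $\delta^{\theta}$ with
$$\theta=\frac{2\mu}{2\mu+1}\cdot\frac{2\mu+1-2s}{2\mu+1-2\sigma},$$
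up to an arbitrarily slowly growing factor (and one logarithm if $\sigma=\frac12$). If the spectrum has no large gaps, no noise level-free method has a lower threshold. Under the same assumption, no method that improves on $\delta^{2\mu/(2\mu+1)}$ for infinitely smooth solutions has error $O(\delta^\theta)$ for all solutions of index $\mu$.

**Key words.** regularization, heuristic parameter choice rule, noise condition, adaptation, lower bounds

**AMS subject classifications.** 65J20, 47A52, 65J22

## 1. Introduction

A regularization method for an ill-posed equation $Ax=y$ needs a parameter, and the classical ways of choosing it use the norm $\delta$ of the data error $e$. By Bakushinskii's theorem [1], a rule that ignores $\delta$ cannot converge for all errors. A theory of noise level-free rules must therefore say which errors can be admitted, and how much accuracy is lost by admitting them.

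Building on [9, 14], Kindermann [8] addressed these questions for rules that minimize a functional $\psi(\alpha,y_\delta)$, such as the quasi-optimality and Hanke–Raus rules. His convergence and rate theorems [8, Theorems 3.6 and 3.12] apply to these rules under the Muckenhoupt-type condition
$$t^p\int_{(t,\infty)}\lambda^{-1}\,d\|F_\lambda e\|^2\le\nu\int_{(0,t]}\lambda^{p-1}\,d\|F_\lambda e\|^2,\qquad 0<t\le t_1.\tag{1.1}$$
Here $F_\lambda$ is the spectral family of $AA^*$ and $p\in\{1,2\}$, the case $p=1$ being the weaker one. For $x^\dagger\in R((A^*A)^\mu)$, the resulting rate is $\delta^{\frac{2\mu}{2\mu+1}\frac{\mu}{\mu_0}}$ for filters with finite qualification index $\mu_0\ge\mu$, and $|\log\delta|^{-\mu}$ for Landweber iteration. Better rates, and any rate for spectral cutoff, are obtained there under an additional regularity condition on $x^\dagger$.

The later analyses [10, 11, 12] keep a noise condition of the type (1.1). This is a real restriction, because (1.1) compares neighbouring parts of the spectrum at every scale. Kindermann, Pereverzyev Jr., and Pilipenko [10] showed that, with $p=2$, it fails almost surely for a natural Gaussian noise model in severely ill-posed problems. Some results avoid (1.1). Hanke and Raus [6] assume that a fixed fraction of the noise is orthogonal to $R(A)$, which excludes operators with dense range. Jahn [7] proves convergence in probability under white noise. Raus and Hämarik [16] show that some local minimizer of the quasi-optimality function is a good parameter, which leaves the problem of selecting it.

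In this paper we work with the condition
$$\|F_te\|\ge c\,t^{s}u^{-\sigma}\|F_ue\|,\qquad 0<t\le u\le1,\tag{1.2}$$
where $\|A\|\le1$, $s>0$, and $0\le\sigma\le\min\{s,\frac12\}$. Condition (1.1) implies (1.2) with $s=\sigma=\frac12$. Our main interest is in $\sigma<s$, where the tails of the noise may drop by unbounded factors between neighbouring scales. For $\sigma=0$ only the one-sided bound $\|F_te\|\ge ct^s\|e\|$ remains. Put
$$\mu_s=\max\{0,s-\tfrac12\},\qquad \theta_0(\mu)=\frac{2\mu}{2\mu+1},\qquad \theta(\mu)=\theta_0(\mu)\,\frac{2\mu+1-2s}{2\mu+1-2\sigma}.\tag{1.3}$$

We construct a rule that uses $s$ and $\sigma$, but not $\delta$, $c$, $\mu$, or a bound on the solution, and we prove the following.

- If the qualification of the filter exceeds $\mu_s$, the rule converges for every solution of smoothness index $\mu_s$. For $s\le\frac12$ this means every solution (Theorem 3.3).
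- For $\mu>\mu_s$ up to the qualification, its error is $O(\delta^{\theta(\mu)})$ up to an arbitrarily slowly growing factor, and one logarithm if $\sigma=\frac12$. No regularity condition on $x^\dagger$ is needed (Theorem 3.4).
- If the spectrum has no large gaps, no map from data to solutions has a lower threshold than $\mu_s$. Moreover, no map that has error $o(\delta^{\theta_0(\mu)})$ for infinitely smooth solutions has error $O(\delta^{\theta(\mu)})$ for all solutions of index $\mu$ (Theorems 4.2 and 4.3).

For the standard filters the rule uses only values of the Hanke–Raus functional, but it does not return its minimizer. That minimizer can diverge under (1.2), as Example 5.3 shows.

Several ingredients have predecessors. Selecting the largest smoothness that the data do not contradict is in the spirit of Lepskii's method [13]. Gerth [4] and Gerth and Ramlau [5] read the smoothness off the behaviour of residuals. That a bound in a stronger norm can replace the noise level is the principle of quasi-solutions; see [15]. The lower bound combines a gliding hump with a two-point argument of the kind used for statistical adaptation [2, 13].

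Section 2 contains the assumptions and the rule. Convergence and rates are proved in Section 3, and the lower bounds in Section 4. Section 5 treats specific filters and noise models, and Section 6 discusses the scope of the results.

## 2. Noise conditions and the parameter choice rule

Let $A:X\to Y$ be a linear operator between real Hilbert spaces with $\|A\|\le1$. We assume that $A$ is injective with dense range. In general one restricts $A$ to $N(A)^\perp$ and projects data and noise onto $\overline{R(A)}$. We write
$$y=Ax^\dagger,\qquad y_\delta=y+e,\qquad\delta=\|e\|,\qquad L=\log_2(1/\delta).$$
The spectral projections of $A^*A$ and $AA^*$ for $[0,t]$ are $E_t$ and $F_t$. The source sets are
$$X_{\mu,\rho}=\{(A^*A)^\mu w:\|w\|\le\rho\},\qquad X_\mu=R((A^*A)^\mu),\qquad X_\infty=\bigcap_{\mu>0}X_\mu,$$
so that $X_0=X$.

The parameter is chosen from the grid $\alpha_n=2^{-n}$, $n\ge0$. The regularization operators are $R_n=g_n(A^*A)A^*$ with bounded Borel functions $g_n$, and $r_n(\lambda)=1-\lambda g_n(\lambda)$. The rule sees the data through generalized residuals
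$$p_n(z)=\|\pi_n(AA^*)z\|,$$
where the $\pi_n$ are nonnegative Borel functions.

**ASSUMPTION 2.1.** There are a qualification $\mu_0\in(0,\infty]$, constants $C_0,c_0>0$ and $\gamma\in(0,1]$, and for each finite $\mu\in[0,\mu_0]$ a constant $D_\mu$, such that for all $n\ge0$ and $\lambda\in(0,1]$:

- A1. $\sqrt\lambda\,|g_n(\lambda)|\le C_0\alpha_n^{-1/2}$ and $\lambda^\mu|r_n(\lambda)|\le D_\mu\alpha_n^\mu$.
- A2. $\pi_n(\lambda)\le C_0$ and $\lambda^{\mu+1/2}\pi_n(\lambda)\le D_\mu\alpha_n^{\mu+1/2}$.
- A3. $\pi_n(\lambda)\ge c_0$ if $\lambda\le\gamma\alpha_n$.
- A4. $\sqrt\lambda\,|g_{n+1}(\lambda)-g_n(\lambda)|\le C_0\alpha_n^{-1/2}\pi_n(\lambda)$.

Monotonicity of the filter is not required. Section 5.1 verifies the assumption for Tikhonov regularization, Landweber iteration, and spectral cutoff. By the spectral theorem, for $x^\dagger\in X_{\mu,\rho}$ with finite $\mu\le\mu_0$ and for $z\in Y$,
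$$\|R_ny-x^\dagger\|\le D_\mu\rho\,\alpha_n^\mu,\qquad\|R_ne\|\le C_0\delta\,\alpha_n^{-1/2},\tag{2.1}$$
$$p_n(y)\le D_\mu\rho\,\alpha_n^{\mu+1/2},\qquad p_n(e)\le C_0\delta,\tag{2.2}$$
$$\|R_{n+1}z-R_nz\|\le C_0\alpha_n^{-1/2}p_n(z).\tag{2.3}$$

**DEFINITION 2.2.** *For $s>0$, $0\le\sigma\le\min\{s,\frac12\}$, and $0<c\le1$, let $\mathcal T_{s,\sigma}(c)$ be the set of all $e\in Y\setminus\{0\}$ that satisfy (1.2).*

These ranges of $s$ and $\sigma$ are assumed throughout. The sets are invariant under multiplication by nonzero scalars, so membership says nothing about $\delta$. They grow when $s$ increases or $\sigma$ decreases. Also $\mathcal T_{s',s'}(c)\subset\mathcal T_{s,\sigma}(c)$ for $0<s'\le\min\{s,\frac12\}$.

Assume $\mu_0>\mu_s$. Fix a number $\bar\mu\in(\mu_s,\mu_0]$, normally $\bar\mu=\mu_0$. Fix also a nondecreasing unbounded function $\kappa:[1,\infty)\to[1,\infty)$ with $\kappa(\ell)\le\sqrt\ell$. Put
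$$b=\mu_s+\tfrac12=\max\{s,\tfrac12\},\qquad S_N=\sum_{m=0}^N\alpha_m^{2s-2b}.$$

**DEFINITION 2.3 (The rule).** *Given $y_\delta$, the index $n^*$ is chosen as follows.*

*Step 1. Compute*
$$d=\inf_{N\ge0}\ S_N^{-1/2}\Big(1+\sum_{m=0}^N\alpha_m^{-2b}p_m(y_\delta)^2\Big)^{1/2}.\tag{2.4}$$
*If $d=0$, put $n^*=0$ and stop. Otherwise put $\ell=\max\{1,\log_2(1/d)\}$, $K=\kappa(\ell)$, and $n_0=\lceil\ell/K\rceil$.*

*Step 2. Call $\mu$ accepted if $\mu_s+1/K\le\mu\le\min\{\bar\mu,K\}$ and*
$$p_j(y_\delta)\le K\alpha_j^{\mu+1/2}+K\alpha_j^\sigma\alpha_m^{-s}\big(p_m(y_\delta)+K\alpha_m^{\mu+1/2}\big)\quad\text{for all }0\le j\le m.\tag{2.5}$$
*Let $\hat\mu$ be the largest accepted number.*

*Step 3. Let $n^*$ be the smallest $n\ge n_0$ with*
$$p_n(y_\delta)>2K\alpha_n^{\hat\mu+1/2}.\tag{2.6}$$
*If no number is accepted, or if there is no such $n$, put $n^*=n_0$.*

The accepted numbers form a compact set, so $\hat\mu$ exists whenever this set is nonempty.

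The number $K$ stands in for the unknown constants $\rho$ and $1/c$. Inequality (2.5) tests whether the data could be a signal of smoothness $\mu$ plus admissible noise. Its last term is needed because the signal may cancel the noise over a long range of scales.

## 3. Convergence and convergence rates

In this section Assumption 2.1 holds with $\mu_0>\mu_s$, and $n^*$ is given by Definition 2.3. The constants $C,C_1,C_2$ and the meaning of "small $\delta$" may depend on the filter, the parameters of the rule, $c$, and the source set. They do not depend on the individual $x^\dagger$ and $e$. We fix a finite $\mu'\in(\mu_s,\mu_0]$ and put $a'=\mu'+\frac12$, so that $a'>b\ge\sigma$.

### 3.1. Convergence

We first transfer the noise condition to the residuals.

**LEMMA 3.1.** *For $e\in\mathcal T_{s,\sigma}(c)$ and $0\le j\le m$,*
$$\delta\le C_1\alpha_m^{-s}p_m(e),\qquad p_j(e)\le C_1\alpha_j^\sigma\alpha_m^{-s}p_m(e).\tag{3.1}$$

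*Proof.* By A3, $p_m(e)\ge c_0\|F_{\gamma\alpha_m}e\|$. Hence (1.2) with $t=\gamma\alpha_m$ and $u=\alpha_i$ gives
$$\|F_{\alpha_i}e\|\le C\alpha_i^\sigma\alpha_m^{-s}p_m(e),\qquad0\le i\le m.$$
The case $i=0$ is the first claim. For the second, split $(0,1]$ into $(0,\alpha_j]$ and the intervals $(\alpha_{i+1},\alpha_i]$ with $i<j$. By A2,
$$p_j(e)\le C\sum_{i=0}^j\Big(\frac{\alpha_j}{\alpha_i}\Big)^{a'}\|F_{\alpha_i}e\|\le C\alpha_j^\sigma\alpha_m^{-s}p_m(e)\sum_{i=0}^j\Big(\frac{\alpha_j}{\alpha_i}\Big)^{a'-\sigma}.$$
The last sum is bounded because $a'>\sigma$. □

Next we show that $d$ is, up to a constant, an upper bound for $\delta$ that still tends to zero.

**LEMMA 3.2.** *Let $x^\dagger\in X_{\mu_s,\rho}$, $e\in\mathcal T_{s,\sigma}(c)$, and $\delta\le\frac12$. Then $\delta/C\le d\le CL^{-1/2}$, and $d\le C\delta^{1-2s}$ if $s<\frac12$. Consequently, uniformly as $\delta\to0$,*
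$$K\to\infty,\qquad n_0\to\infty,\qquad n_0/L\to0,\tag{3.2}$$
*and $K\le\kappa(2L)\le\sqrt{2L}$ for small $\delta$.*

*Proof.* Write $x^\dagger=(A^*A)^{\mu_s}w$ with $\|w\|\le\rho$. By A2,
$$(\lambda/\alpha_m)^{2b}\pi_m(\lambda)^2\le C\min\{(\lambda/\alpha_m)^{2b},(\alpha_m/\lambda)^{2(a'-b)}\},$$
and the sum of the right-hand side over $m$ is bounded uniformly in $\lambda$. Therefore
$$\sum_{m\ge0}\alpha_m^{-2b}p_m(y)^2=\int\sum_{m\ge0}(\lambda/\alpha_m)^{2b}\pi_m(\lambda)^2\,d\|E_\lambda w\|^2\le C.\tag{3.3}$$
By (3.1), Minkowski's inequality, and (3.3), every $N$ satisfies
$$\delta S_N^{1/2}\le C_1\Big(\sum_{m=0}^N\alpha_m^{-2b}p_m(e)^2\Big)^{1/2}\le C\Big(1+\sum_{m=0}^N\alpha_m^{-2b}p_m(y_\delta)^2\Big)^{1/2}.$$
Thus $\delta\le Cd$.

Now take $N=\lfloor L/b\rfloor$. By (2.2), $\sum_{m\le N}\alpha_m^{-2b}p_m(e)^2\le C\delta^2\alpha_N^{-2b}\le C$. Together with (3.3), this gives $d\le CS_N^{-1/2}$. We always have $S_N\ge N+1\ge L/b$. If $s<\frac12$, then $b=\frac12$ and $S_N\ge\alpha_N^{2s-1}\ge\frac12\delta^{-2(1-2s)}$. This proves the upper bounds.

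It follows that $\ell\to\infty$, and that $\ell\le2L$ for small $\delta$. The remaining claims follow from $K=\kappa(\ell)$ and $\sqrt\ell\le n_0\le1+2L/K$. □

**THEOREM 3.3 (Convergence theorem).** *Let $x^\dagger\in X_{\mu_s,\rho}$ and $e\in\mathcal T_{s,\sigma}(c)$. For small $\delta$,*
$$\|R_{n^*}y_\delta-x^\dagger\|\le\sup_{n\ge n_0}\|R_ny-x^\dagger\|+CL\,2^{-\sqrt{L/2}}.\tag{3.4}$$
*In particular, $R_{n^*}y_\delta\to x^\dagger$ as $\delta\to0$. If $s<\frac12$ and $x^\dagger=(1+|\log(A^*A)|)^{-\tau}w$ with $\tau>0$ and $\|w\|\le\rho$, then the error is at most $C(\kappa(2L)/L)^\tau$ for small $\delta$.*

*Proof.* Let $N=\lceil L\rceil$. By (3.2), $N\ge n_0$ for small $\delta$. For $n\le N$, (2.1) gives $\|R_ne\|\le C\sqrt\delta$. Hence the error of $R_ny_\delta$ obeys the bound (3.4) for every $n\in[n_0,N]$.

If $n^*>N$, then $\hat\mu\ge1/K$ exists and (2.6) fails for $N\le n<n^*$. By (2.3),
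$$\|R_{n^*}y_\delta-R_Ny_\delta\|\le2C_0K\sum_{j\ge N}2^{-j/K}\le4C_0K^2\,2^{-L/K}.$$
Since $K\le\sqrt{2L}$, this proves (3.4). By A1 and dominated convergence, $R_ny\to x^\dagger$. Convergence now follows from $n_0\to\infty$.

Under the logarithmic source condition, use A1 with exponent $0$ for $\lambda\le\sqrt{\alpha_n}$ and with exponent $\mu'$ for $\lambda>\sqrt{\alpha_n}$. This gives $\|R_ny-x^\dagger\|\le C(1+n)^{-\tau}$. For $s<\frac12$, Lemma 3.2 yields $\ell\ge(1-2s)L-C$, so $n_0\ge L/(C\kappa(2L))$ for small $\delta$. Inserting both bounds in (3.4) finishes the proof. □

### 3.2. Convergence rates

The following is our main upper bound.

**THEOREM 3.4 (Convergence rate theorem).** *Let $\mu\in(\mu_s,\bar\mu]$ be finite, $x^\dagger\in X_{\mu,\rho}$, and $e\in\mathcal T_{s,\sigma}(c)$. For small $\delta$,*
$$\|R_{n^*}y_\delta-x^\dagger\|\le C\,\kappa(2L)^2\,\delta^{\theta(\mu)}\cdot\begin{cases}1,&\sigma<\frac12,\\ L,&\sigma=\frac12.\end{cases}\tag{3.5}$$
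*If $\mu=\bar\mu$, the error is at most $C\kappa(2L)\,\delta^{\theta_0(\mu)}$.*

Given any function $h$ with $h(\delta)\to\infty$ as $\delta\to0$, one can choose $\kappa$ so that $\kappa(2L)^2\le h(\delta)$ for small $\delta$.

*Proof.* Put $a=\mu+\frac12$, so that $a>s$ and $a>\sigma$. Let $C_2=D_\mu\rho+2^aC_0$. By (3.2), for small $\delta$ we have
$$K\ge\max\{C_1,\ C_2,\ \mu,\ (\mu-\mu_s)^{-1}\}.$$

*The true index is accepted.* For $j\le m$, (2.2) and (3.1) give
$$p_j(y_\delta)\le p_j(y)+C_1\alpha_j^\sigma\alpha_m^{-s}\big(p_m(y_\delta)+p_m(y)\big)\le K\alpha_j^a+K\alpha_j^\sigma\alpha_m^{-s}\big(p_m(y_\delta)+K\alpha_m^a\big).$$
Hence $\hat\mu$ exists and $\hat a:=\hat\mu+\frac12\ge a$. Moreover,
$$p_n(y_\delta)\ge C_1^{-1}\delta\,\alpha_n^s-K\alpha_n^a.$$
Since $s<a\le\hat a$, inequality (2.6) holds for all large $n$. So $n^*$ is the first index $n\ge n_0$ that satisfies (2.6).

*A reference index.* Let $N=\lceil L/a\rceil$, so that $\alpha_N^a\le\delta\le2^a\alpha_N^a$. By (3.2), $N\ge n_0$ for small $\delta$. From (2.1) and (2.2),
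$$\|R_Ny_\delta-x^\dagger\|\le C\alpha_N^\mu\le C\delta^{\theta_0(\mu)},\tag{3.6}$$
$$p_j(y_\delta)\le C_2\alpha_j^a\le K\alpha_j^a\qquad(0\le j\le N).\tag{3.7}$$

*The case $n^*\ge N$.* Inequality (2.6) fails for $N\le n<n^*$, and $\hat\mu\ge\mu$. By (2.3),
$$\|R_{n^*}y_\delta-R_Ny_\delta\|\le2C_0K\sum_{j\ge N}\alpha_j^\mu\le CK\delta^{\theta_0(\mu)}.\tag{3.8}$$
If $\mu=\bar\mu$, then $\hat a=a$, and (3.7) shows that (2.6) fails for all $n\le N$. In that situation only the present case occurs, and (3.6) and (3.8) prove the last assertion of the theorem.

*The case $n^*<N$.* Apply (2.5) for $\hat\mu$ with $m=N$. By (3.7) and $\hat a\ge a$,
$$p_j(y_\delta)\le K\alpha_j^{\hat a}+2K^2\alpha_j^\sigma\alpha_N^{a-s}\qquad(0\le j\le N).\tag{3.9}$$
At $j=n^*$ the left-hand side exceeds $2K\alpha_j^{\hat a}$. Therefore
$$K\alpha_j^{\hat a-\sigma}\le2K^2\alpha_N^{a-s}$$
holds for $j=n^*$. It then holds for all $j\ge n^*$, because $\hat a>\sigma$. Inserting this in (3.9) yields
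$$p_j(y_\delta)\le4K^2\alpha_j^\sigma\alpha_N^{a-s}\qquad(n^*\le j\le N).\tag{3.10}$$

Define $\beta$ by $\beta^{a-\sigma}=\alpha_N^{a-s}$. Combining (2.3), (3.7), and (3.10), we obtain
$$\|R_Ny_\delta-R_{n^*}y_\delta\|\le4C_0K^2\sum_{j=n^*}^{N-1}\min\Big\{\alpha_j^\mu,\ \beta^\mu\Big(\frac\beta{\alpha_j}\Big)^{1/2-\sigma}\Big\}.$$
The terms with $\alpha_j\le\beta$ sum to at most $C\beta^\mu$. The terms with $\alpha_j>\beta$ sum to at most $C\beta^\mu$ if $\sigma<\frac12$, and to at most $N\beta^\mu\le CL\beta^\mu$ if $\sigma=\frac12$. Finally,
$$\beta^\mu=\alpha_N^{a\theta(\mu)}\le\delta^{\theta(\mu)}.$$
Since $\theta\le\theta_0$ and $K\le\kappa(2L)$, adding (3.6) proves (3.5) in both cases. □

## 4. Lower bounds for arbitrary noise level-free methods

By a *method* we mean any map $\mathcal R:Y\to X$. It need not be continuous or come from a filter. Its error on the noise class is
$$\mathcal E(x,c,\delta)=\sup\{\|\mathcal R(Ax+e)-x\|:\ e\in\mathcal T_{s,\sigma}(c),\ \|e\|\le\delta\}.$$

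**CONDITION 4.1 (No large gaps).** *There is $q\in(0,1)$ such that $F_{t_k}\ne F_{t_{k+1}}$ for all $k\ge0$, where $t_k=q^k$.*

For compact $A$ of infinite rank, this holds if the ratios of consecutive singular values are bounded. It thus covers both polynomial and exponential decay.

Under Condition 4.1, choose unit vectors $v_k\in R(F_{t_k}-F_{t_{k+1}})$. For $z=\sum_kz_kv_k\neq0$ put
$$T_k(z)=\|F_{t_k}z\|=\Big(\sum_{m\ge k}z_m^2\Big)^{1/2}.$$
We use three elementary facts.

**(a)** *If $\mu\ge0$ and $\sum_kt_k^{-2\mu-1}z_k^2<\infty$, then $z\in AX_\mu$, and $\|A^{-1}z\|\ge t_k^{-1/2}|z_k|$ for every $k$.* This follows from the spectral theorem, since the $v_k$ have the disjoint spectral supports $(qt_k,t_k]$.

**(b)** *If $T_k(z)\ge c\,t_k^st_j^{-\sigma}T_j(z)$ for all $j\le k$, then $z\in\mathcal T_{s,\sigma}(cq^{s+\sigma})$.* Indeed, let $t\le u$ with $t\in(t_{k+1},t_k]$ and $u\in(t_{j+1},t_j]$. Then
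$$\|F_tz\|\ge T_{k+1}(z)\ge c\,t_{k+1}^st_j^{-\sigma}T_j(z)\ge cq^{s+\sigma}t^su^{-\sigma}\|F_uz\|.$$

**(c)** *If $z_{k+1}\ge q^sz_k\ge0$ for all $k$, then $T_k(z)\ge(t_k/t_j)^sT_j(z)\ge t_k^st_j^{-\sigma}T_j(z)$ for $j\le k$.* Indeed, $T_{k+1}(z)\ge q^sT_k(z)$ for every $k$.

### 4.1. The smoothness threshold

For $s\le\frac12$, Theorem 3.3 covers every solution. For $s>\frac12$, its smoothness index cannot be lowered.

**THEOREM 4.2.** *Let Condition 4.1 hold, let $0\le\mu<s-\frac12$, and put $c=q^{s+\sigma}$. No method satisfies $\lim_{\delta\to0}\mathcal E(x,c,\delta)=0$ for all $x\in X_\mu$.*

*Proof.* Let $z^{(i)}=t_i^{1/2-s}\sum_{k\ge i}t_k^sv_k$. Then $\|z^{(i)}\|\le Ct_i^{1/2}$, and $z^{(i)}\in\mathcal T_{s,\sigma}(c)$ by (b) and (c). By (a), $z^{(i)}=Ax^{(i)}$ with $x^{(i)}\in X_\mu$ and $\|x^{(i)}\|\ge1$.

Suppose that $\mathcal R$ converges at each $x^{(i)}$. Using small multiples of $z^{(i)}$ as noise, we find $\varepsilon_i\in(0,1)$ with
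$$\|\mathcal R((1+\varepsilon_i)z^{(i)})-x^{(i)}\|\le\tfrac12.$$
Then $\|\mathcal R((1+\varepsilon_i)z^{(i)})\|\ge\frac12$. But $(1+\varepsilon_i)z^{(i)}$ is admissible noise tending to zero, so $\mathcal R$ does not converge at $x=0$. □

The vectors $z^{(i)}$ also show that, for $s>\frac12$, Theorems 3.3 and 3.4 admit noise in $R(A)$.

### 4.2. The exponent

If $\mu$ is known, the choice $\bar\mu=\mu$ in Theorem 3.4 gives the exponent $\theta_0(\mu)$. A lower bound must therefore concern methods that profit from higher smoothness.

**THEOREM 4.3.** *Let Condition 4.1 hold and let $\mu>\mu_s$. Suppose that a method $\mathcal R$ satisfies*
$$\mathcal E(x,c,\delta)=o(\delta^{\theta_0(\mu)})\quad(\delta\to0)\qquad\text{for every }x\in X_\infty\text{ and every }c\in(0,1].\tag{4.1}$$
*Let $0<s'\le\min\{s,\frac12\}$ and $c'=q^{2s'}/2$. Then there are $x^\dagger\in X_\mu$ and $e_n\in\mathcal T_{s',s'}(c')\subset\mathcal T_{s,\sigma}(c')$ with $e_n\to0$ and*
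$$\frac{\|\mathcal R(Ax^\dagger+e_n)-x^\dagger\|}{\|e_n\|^{\theta(\mu)}}\to\infty.$$

*Proof.* Put $a=\mu+\frac12>s$. We first construct a vector that can be read either as pure noise or as a signal plus much smaller noise.

*The building block.* Given $\varepsilon\in(0,1)$ and an index $I\ge0$, let $J$ be the smallest index with $t_J^{a-s}\le\varepsilon t_I^{a-\sigma}$. Since $\sigma\le s$, we have $J>I$ and
$$q^{a-s}\varepsilon\,t_I^{a-\sigma}<t_J^{a-s}\le\varepsilon\,t_I^{a-\sigma}.\tag{4.2}$$
Define
$$h=t_I^av_I+t_J^{a-s}\sum_{k=I+1}^Jt_k^sv_k,\qquad f=t_J^{a-s'}\sum_{k>J}t_k^{s'}v_k.$$
For $I<k\le J$ we have $h_k=t_k^a(t_J/t_k)^{a-s}$. Summing geometric series gives, with $C$ independent of $\varepsilon$ and $I$,
$$0\le h_k\le t_k^a,\qquad\sum_kt_k^{-2a}h_k^2\le C,\qquad\|f\|\le Ct_J^a,\qquad\|h+f\|\le Ct_I^a.\tag{4.3}$$

We claim that $h+f\in\mathcal T_{s,\sigma}(c_\varepsilon)$ with $c_\varepsilon>0$ independent of $I$. Let $\phi=h+f-t_I^av_I$. This vector satisfies the hypothesis of (c), and $\phi_k\ge t_J^{a-s}t_k^s$ for $k>I$.

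Let $j\le k$. If $k\le I$, then $T_k(h+f)=T_j(h+f)$ and $t_k^st_j^{-\sigma}\le1$. If $k>I$, then
$$T_k(h+f)=T_k(\phi)\ge t_k^st_j^{-\sigma}T_j(\phi).$$
The remaining term $t_I^av_I$ contributes to $T_j(h+f)$ only if $j\le I$, and then (4.2) gives
$$t_k^st_j^{-\sigma}t_I^a\le t_k^st_I^{a-\sigma}\le q^{s-a}\varepsilon^{-1}\phi_k\le q^{s-a}\varepsilon^{-1}T_k(h+f).$$
In all cases, therefore,
$$t_k^st_j^{-\sigma}T_j(h+f)\le(1+q^{s-a}\varepsilon^{-1})\,T_k(h+f),$$
and the claim follows from (b).

*The induction.* Let $\eta_n=2^{-n}$ and define $\varepsilon_n$ by $\varepsilon_n^{\mu/(a-\sigma)}=4^{-n}$ for $n\ge1$. Starting from $x_0=0$, we choose indices $I_n$. We denote by $J_n,h^{(n)},f^{(n)}$ the block belonging to $(\varepsilon_n,I_n)$, and put
$$z_n=Ax_{n-1}+\eta_n(h^{(n)}+f^{(n)}),\qquad x_n=x_{n-1}+\eta_nA^{-1}h^{(n)}.$$
Each $x_n$ lies in $X_\infty$ by (a). We take $I_n$ so large that
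$$\|\mathcal R(z_n)-x_{n-1}\|\le\tfrac12\eta_nt_{I_n}^\mu.\tag{4.4}$$
This is possible by (4.1) with $x=x_{n-1}$ and $c=c_{\varepsilon_n}$, because (4.3) gives $\|z_n-Ax_{n-1}\|^{\theta_0(\mu)}\le Ct_{I_n}^\mu$. For $n\ge2$ we also require
$$I_n>J_{n-1},\qquad t_{I_n}^{a-s'}\le\tfrac12\eta_{n-1}t_{J_{n-1}}^{a-s'}.\tag{4.5}$$

The vectors $h^{(n)}$ have disjoint supports. By (4.3) and (a),
$$x^\dagger=A^{-1}\sum_{n\ge1}\eta_nh^{(n)}$$
belongs to $X_\mu$ and satisfies $\|x^\dagger-x_{n-1}\|\ge\eta_nt_{I_n}^\mu$. Hence (4.4) implies
$$\|\mathcal R(z_n)-x^\dagger\|\ge2^{-n-1}t_{I_n}^\mu.\tag{4.6}$$

*The noise relative to $x^\dagger$.* Let
$$e_n=z_n-Ax^\dagger=\eta_nf^{(n)}-\sum_{m>n}\eta_mh^{(m)}.$$
The $k$th coefficient of the last sum vanishes for $k<I_{n+1}$. For $k\ge I_{n+1}$ it is nonnegative and, by (4.3) and (4.5), at most
$$t_k^a\le t_{I_{n+1}}^{a-s'}t_k^{s'}\le\tfrac12\eta_nf^{(n)}_k.$$
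So the $k$th coefficient of $e_n$ lies between $\frac12\eta_nf_k^{(n)}$ and $\eta_nf_k^{(n)}$ for every $k$. Fact (c), applied to $f^{(n)}$ with exponent $s'$, gives $T_k(e_n)\ge\frac12(t_k/t_j)^{s'}T_j(e_n)$ for $j\le k$. Thus $e_n\in\mathcal T_{s',s'}(c')$ by (b).

Finally, by (4.3) and (4.2),
$$\|e_n\|^{\theta(\mu)}\le Ct_{J_n}^{a\theta(\mu)}=C\big(t_{J_n}^{a-s}\big)^{\mu/(a-\sigma)}\le C4^{-n}t_{I_n}^\mu.$$
Comparison with (4.6) completes the proof. □

If $\bar\mu=\mu_0=\infty$, our rule satisfies (4.1) for every $\mu$, because $\theta$ tends to $1$ at infinity. For $\sigma<\frac12$, Theorems 3.4 and 4.3 then match: any factor tending to infinity can be achieved in front of $\delta^{\theta(\mu)}$, and a bounded factor cannot.

For $s\le\frac12$ we can describe all attainable exponents. Let $\vartheta_{\mathcal R}(\mu)$ be the supremum of all $\vartheta\ge0$ such that $\mathcal E(x,c,\delta)=O(\delta^\vartheta)$ for every $x\in X_\mu$ and every $c$. We set it to $0$ if there is no such $\vartheta$. For $\bar\mu\in(0,\infty]$ define
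$$\Theta_{\bar\mu}(\mu)=\begin{cases}\theta(\mu),&0<\mu<\bar\mu,\\ \theta_0(\bar\mu),&\bar\mu\le\mu<\infty.\end{cases}$$

**COROLLARY 4.4.** *Let $s\le\frac12$ and let Condition 4.1 hold. For every method $\mathcal R$ there is $\bar\mu\in(0,\infty]$ with $\vartheta_{\mathcal R}\le\Theta_{\bar\mu}$ on $(0,\infty)$. Conversely, the rule of Definition 2.3 with this $\bar\mu$, applied to a filter satisfying Assumption 2.1 with $\mu_0\ge\bar\mu$, has exponents at least $\Theta_{\bar\mu}$.*

*Proof.* The converse follows from Theorem 3.4, the bound $\kappa(2L)^2\le2L$, and the inclusion $X_\mu\subset X_{\bar\mu}$ for $\mu\ge\bar\mu$.

For the first claim let $\vartheta_\infty=\sup_\mu\vartheta_{\mathcal R}(\mu)$. If $\vartheta_\infty=0$, any $\bar\mu$ will do. Otherwise put $\bar\mu=\sup\{\mu:\theta_0(\mu)<\vartheta_\infty\}$. For $\mu<\bar\mu$, condition (4.1) holds, so $\vartheta_{\mathcal R}(\mu)\le\theta(\mu)$ by Theorem 4.3. If $\bar\mu$ is finite, then $\vartheta_{\mathcal R}\le\vartheta_\infty=\theta_0(\bar\mu)$ everywhere. □

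## 5. Case studies

### 5.1. Regularization methods

*Landweber iteration.* With $k=2^n$ steps, $r_n(\lambda)=(1-\lambda)^k$. Take $\pi_n=r_n$ and $\mu_0=\infty$. Conditions A1 and A2 follow from $0\le g_n\le\min\{k,1/\lambda\}$ and $r_n\le\exp(-k\lambda)$. Condition A3 holds with $\gamma=c_0=\frac12$, since $r_n\ge1-k\lambda$. Condition A4 follows from $g_{n+1}-g_n=r_ng_n$.

*Spectral cutoff.* Here $r_n$ is the indicator function of $(0,\alpha_n)$. Take $\pi_n=r_n$, $\mu_0=\infty$, and $\gamma=\frac12$. Conditions A1–A3 are immediate. Condition A4 holds because $g_{n+1}-g_n$ equals $1/\lambda$ on $[\alpha_{n+1},\alpha_n)$ and vanishes elsewhere.

*Finite qualification.* Let any filter satisfy A1 with $\mu_0<\infty$, and take $\pi_n(\lambda)=(1+\lambda/\alpha_n)^{-\mu_0-1/2}$. Conditions A2 and A3 (with $\gamma=1$) are clear. For $\lambda\le\alpha_n$, A4 follows from A1 and A3. For $\lambda>\alpha_n$,
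$$\sqrt\lambda\,|g_{n+1}-g_n|=\lambda^{-1/2}|r_n-r_{n+1}|\le2D_{\mu_0}\alpha_n^{-1/2}(\alpha_n/\lambda)^{\mu_0+1/2}\le C\alpha_n^{-1/2}\pi_n.$$
For Tikhonov regularization, $\mu_0=1$ and $\pi_n=r_n^{3/2}$.

For Landweber iteration, spectral cutoff, and Tikhonov regularization, $\alpha_n^{-1/2}p_n$ is exactly the Hanke–Raus functional $\psi_{HR,\mu_0}(\alpha_n,\cdot)$ of [8, (4.1)].

### 5.2. Muckenhoupt noise

**PROPOSITION 5.1.** *If $e\ne0$ satisfies (1.1) with $p=1$ and $t_1\le1$, then $e\in\mathcal T_{1/2,1/2}(c)$ with $c^2=t_1/(1+\nu)$. Conversely, for $s'<\frac12$, all $e\in\mathcal T_{s',s'}(c)$ satisfy (1.1) with $p=1$, $t_1=1$, and a common $\nu$.*

*Proof.* For $t\le t_1$ and $t\le u\le1$,
$$\|F_ue\|^2\le\|F_te\|^2+u\int_{(t,\infty)}\lambda^{-1}d\|F_\lambda e\|^2\le(1+\nu)\frac ut\|F_te\|^2.$$
For $t>t_1$, apply this at $t_1$ and use $\|F_{t_1}e\|\le\|F_te\|$ and $t\le1$. For the converse,
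$$t\int_{(t,\infty)}\lambda^{-1}d\|F_\lambda e\|^2\le\sum_{k\ge0}2^{-k}\|F_{2^{k+1}t}e\|^2\le c^{-2}\|F_te\|^2\sum_{k\ge0}2^{-k+2s'(k+1)},$$
and the series converges. □

Thus the noise admitted in [8] lies in every class with $s\ge\frac12$. With $s=\sigma=\frac12$ and $\bar\mu=\mu_0$, the rule converges for all solutions. Its error on $X_\mu$ is $O(L\kappa(2L)^2\delta^{\theta_0(\mu)})$ for every finite $\mu\in(0,\mu_0]$. This improves the rates of [8, Theorem 5.1] for $\mu<\mu_0$ and those of [8, Theorem 5.3], and it gives rates for spectral cutoff from a source condition alone. At $\mu=\mu_0<\infty$, our bound exceeds that of [8] by the factor $\kappa(2L)$.

### 5.3. Gaussian noise with a systematic error

The one-sided classes tolerate arbitrary correlations, as well as an arbitrary deterministic error of comparable size.

**PROPOSITION 5.2.** *Let $Y$ be separable, and let $\xi$ be a centered Gaussian vector in $Y$ with $\mathbb E\|F_t\xi\|^2\ge c_1t^{2s_0}$ for $0<t\le1$, where $c_1,s_0>0$. For every $s>s_0$ and $\varepsilon>0$ there is $c>0$ such that*
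$$\mathbb P\big(z+\xi\in\mathcal T_{s,0}(c)\big)\ge1-\varepsilon\qquad\text{for every }z\in Y\text{ with }\|z\|\le1.$$

*Proof.* Let $\gamma_k$ be the eigenvalues of the covariance of $F_t\xi$, and put $V^2=\sum_k\gamma_k=\mathbb E\|F_t\xi\|^2$. Integrating coordinatewise in an eigenbasis gives, for $r>0$,
$$\mathbb E\exp\big(-r^{-2}\|F_t(z+\xi)\|^2\big)\le\prod_k(1+2r^{-2}\gamma_k)^{-1/2}\le\frac r{\sqrt2\,V}.$$
By Markov's inequality, $\mathbb P(\|F_t(z+\xi)\|\le r)\le2r/V$.

Take $t=\alpha_n$ and $r=\eta\alpha_n^s$. These probabilities sum over $n$ to at most $C\eta$, which is below $\varepsilon/2$ for small $\eta$. Outside the corresponding events, $\|F_t(z+\xi)\|\ge\eta(t/2)^s$ for all $t\in(0,1]$. Choose $B$ with $\mathbb P(\|\xi\|>B)\le\varepsilon/2$. Then $c=2^{-s}\eta/(1+B)$ has the required property. □

Consider the severely ill-posed model of [10]. The singular values decay exponentially, and $\xi$ has independent Gaussian coefficients with variances of order $k^{-\tau}$, $\tau>1$. Then $\mathbb E\|F_t\xi\|^2$ is bounded below by a multiple of a negative power of $1+|\log t|$, so every $s>0$ is admissible.

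For $\sigma=0$ we have $\theta_0(\mu)-\theta(\mu)=4s\mu/(2\mu+1)^2\le s/2$. Fix any $s\in(0,\frac12)$ and take $\bar\mu=\mu_0$. For noise proportional to $\xi$, the rule then almost surely has error $O(\delta^{\theta_0(\mu)-s})$ on $X_\mu$ for all finite $\mu\in(0,\mu_0]$. It also has the logarithmic rates of Theorem 3.3. This is the model in which (1.1) with $p=2$ fails almost surely.

### 5.4. Noise of fixed shape

If $e=\delta e_0$ with a fixed unit vector $e_0$, suitable exponents can be read from the data. Let
$$\underline s=\liminf_{t\to0}\frac{\log\|F_te_0\|}{\log t},\qquad\overline s=\limsup_{t\to0}\frac{\log\|F_te_0\|}{\log t},$$
and assume $\overline s<\frac12$. Then $\|F_ty\|\le\sqrt t\,\|x^\dagger\|=o(\|F_te_0\|)$. Hence $y_\delta$ has the same two indices as $e_0$ for every $\delta>0$.

Fix $\varepsilon>0$ and put $s=\min\{\overline s+\varepsilon,\frac12\}$ and $\sigma=\max\{\underline s-\varepsilon,0\}$. Then $t^s/C\le\|F_te_0\|\le Ct^\sigma$ on $(0,1]$, so (1.2) holds and Theorems 3.3 and 3.4 apply. If $\underline s=\overline s$, then
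$$\theta_0(\mu)-\theta(\mu)=\theta_0(\mu)\frac{s-\sigma}{\mu+\frac12-\sigma}\le4\varepsilon,$$
whether or not $e_0$ satisfies (1.1).

### 5.5. Failure of the minimization rule

The following example shows that the Hanke–Raus rule does not extend to the one-sided classes, however small $s$ is.

**EXAMPLE 5.3.** Let $AA^*$ have an orthonormal eigenbasis $(v_k)_{k\ge0}$ with eigenvalues $t_k=2^{-k}$. For spectral cutoff the Hanke–Raus functional is
$$\psi(\alpha,z)=\alpha^{-1/2}\Big(\sum_{t_k<\alpha}z_k^2\Big)^{1/2},\qquad0<\alpha\le1.$$
Given $s\in(0,\frac12)$, choose $\mu>0$ with $\mu/(2\mu+1)<s$, and put
$$y=\sum_kt_k^{\mu+1/2}v_k\in R(A),\qquad e^{(i)}=t_i^{1/2}\Big(v_i+\sum_kt_k^sv_k\Big).$$
The $e^{(i)}$ tend to zero and lie in one class $\mathcal T_{s,0}(c)$. For $\alpha>t_i$,
$$\psi(\alpha,y+e^{(i)})\ge C^{-1}\max\{\alpha^\mu,(t_i/\alpha)^{1/2}\}\ge C^{-1}t_i^{\mu/(2\mu+1)},$$
whereas $\psi(t_i,y+e^{(i)})\le C(t_i^\mu+t_i^s)$. For large $i$, every minimizer is therefore at most $t_i$. The $i$th singular component of the reconstruction error is then at least $1$, so the Hanke–Raus rule diverges.

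## 6. Discussion

A Muckenhoupt condition is not needed for convergence or for Hölder rates. A one-sided power bound on the tails of the noise suffices, provided the signal is smoother than this bound. In particular, the noise may lie in $R(A)$.

The loss in the exponent is the factor $(2\mu+1-2s)/(2\mu+1-2\sigma)$. The proof of Theorem 4.3 shows where it comes from: a signal of index $\mu$ can imitate admissible noise between the scales $t$ and $t^{(2\mu+1-2\sigma)/(2\mu+1-2s)}$.

The dependence of the rule on the noise class cannot be removed in general. For $s'<\frac12$, the errors $e_n$ in Theorem 4.3 satisfy (1.1) with $p=1$ by Proposition 5.1. A method satisfying (4.1) on a class with $\sigma<s$ therefore suffers the loss even for Muckenhoupt noise, where the rule with $s=\sigma=\frac12$ attains the exponent $\theta_0(\mu)$. Section 5.4 avoids this conflict because the shape of the noise is fixed.

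The results are asymptotic. The range of $\delta$ in which the bounds hold shrinks when $\kappa$ grows slowly, and the rule involves all scales, as does a global minimization over $\alpha$. We have not studied discretized versions. For $\sigma=\frac12$ we have determined the exponent, but not the exact logarithmic factor.
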